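# Sample-Optimal Multi-View Reduced-Rank Regression for Feature-Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view reduced-rank regression relates a vector of responses to $p$ blocks of predictors, each with its own low-rank coefficient matrix. This paper determines, for every value of the coefficients, how many observations the model needs. The answer is the total rank plus a density of the coefficient row spaces, and it can be of the order of the square root of the number of relevant predictors. No design identifies the coefficients with fewer than half this many observations. For Gaussian designs whose relevant blocks have at least $\log p$ predictors, a self-whitening greedy algorithm (SWGA) recovers all ranks and coefficients from a constant multiple of it. The conditioning of the coefficients does not enter the sample size and enters the running time only through a logarithm. The algorithm is stable under noise and broadcasts at most one rank-one matrix per iteration. Nuclear-norm minimization can require quadratically more observations.

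**Keywords:** Reduced-rank regression, Multi-view data, Greedy algorithms, Rank selection, Brascamp–Lieb condition

## 1 Introduction

When several parties each hold a block of predictors, or *view*, for the same $n$ subjects, a natural model for a $d$-dimensional response gives every view its own low-rank coefficient matrix. Li et al. (2019) fit this model by penalizing a sum of nuclear norms. Huang and Tsay (2023) fit it without pooling the views, using a two-stage relaxed greedy algorithm (TSRGA) whose nodes exchange only rank-one matrices.

A main reason for modeling responses jointly is that additional responses should partly replace additional observations. Existing theory for this model does not say how far this goes. Suppose $s$ views are relevant, each with $q$ predictors and rank one. There are about $s(q+d)$ parameters and $nd$ observed responses, which suggests that $n\approx s+sq/d$ could suffice. Yet condition (C3) of Huang and Tsay (2023) forces $n\ge sq$, enough to fit each response separately once the relevant views are known. Li et al. (2019) assume a restricted eigenvalue condition. The parameter count is not the answer either. If all views act on the same combination of responses, the model is a scalar regression and does need $sq$ observations.

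This paper gives the answer for each individual coefficient matrix. Let view $j$ have $q_j$ predictors, and let its coefficient matrix have rank $r_j$ and row space $\mathcal V_j\subset\mathbb R^d$. The required sample size is of order

$$
N^*=\sum_j r_j+\max_{\mathcal T\ne\{0\}}\frac{\sum_j q_j\dim(\mathcal V_j\cap\mathcal T)}{\dim\mathcal T},\tag{1}
$$

where $\mathcal T$ ranges over subspaces of $\mathbb R^d$. We show that $N^*$ is the identifiability threshold within a factor of two. For rank-one views we locate the threshold for regular identifiability within one observation.

The main result is that an efficient algorithm attains this order. Under a Gaussian design, the proposed SWGA recovers every rank and coefficient once $n$ exceeds a constant multiple of (1), with $q_j$ replaced by $q_j+\log p$. The coefficients need not be random, incoherent or well conditioned. In the example above, with $s=q=2d$ and row spaces in general position, the sample size falls from order $q^2$ to order $q$.

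The difficulty is that (1) is invariant under linear changes of the response coordinates, while nuclear norms and the usual greedy steps are not. SWGA therefore learns a metric on the responses along with the coefficients. Its analysis rests on a restricted isometry theorem in which the overlap of the row spaces takes the place of their number. The theorem is uniform over row spaces, so it applies to the data-dependent ones at which the algorithm stops.

We use the following notation. For a subspace $\mathcal A$, $\Pi_{\mathcal A}$ is its orthogonal projector, and $P^\perp=I-P$ for a projector $P$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\sigma_i(A)$ for the $i$-th largest singular value, $A^+$ for the pseudoinverse, and $[A]_1$ for a best rank-one approximation. The positive semidefinite order is $\preceq$.

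## 2 Distributed framework and self-whitening greedy algorithm

This section describes the model, states the algorithm, and places both among earlier work.

### 2.1 Model and distributed framework

The model is

$$
Y=\sum_{j=1}^pX_jB_j^*+E=XB^*+E,
$$

where $Y,E\in\mathbb R^{n\times d}$, $X_j\in\mathbb R^{n\times q_j}$, and the nonrandom matrix $B^*\neq0$ stacks the blocks $B_j^*\in\mathbb R^{q_j\times d}$. Let $\mathcal U_j$ and $\mathcal V_j$ be the column and row spaces of $B_j^*$, let $r_j\ge0$ be its rank, and put $r=\sum_jr_j$. As in Huang and Tsay (2023), each node stores $Y$ and some of the views.

For nonnegative weights $a_j$, define the *row-space density*

$$
\psi[a_j]=\max_{\mathcal T\ne\{0\}}\frac{\sum_ja_j\dim(\mathcal V_j\cap\mathcal T)}{\dim\mathcal T}.
$$

Thus $N^*=r+\psi[q_j]$. To account for the search over views, we put $w_j=q_j+\log p$ and $w=\min_jw_j$.

### 2.2 Self-whitening greedy algorithm and its stopping criterion

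The algorithm takes one tuning parameter $\lambda>0$, which acts as a noise floor. With constants $c_0$ and $C$ specified in Section 3.1, set

$$
\nu=c_0n,\quad K=\lfloor\nu\rfloor,\quad \tau_j^2=\frac{10w_j}{\nu},\quad\tau=\min_j\tau_j,\quad t=\frac{\min(1,\tau^2)}{CK}.
$$

Its state consists of fitted matrices $F_j\in\mathbb R^{n\times d}$, with columns in the range of $X_j$ and total rank at most $K$, and a positive definite $d\times d$ matrix $\Sigma$. Writing $U=Y-\sum_jF_j$, it decreases

$$
\Phi=\log\det\Sigma+\operatorname{tr}\{\Sigma^{-1}(\lambda I+U^\top U)\}+\sum_j\tau_j^2\Big\{\log\det\big(I+\tau_j^{-2}F_j\Sigma^{-1}F_j^\top\big)+\operatorname{rank}F_j\Big\}.
$$

Let $P_j$ project onto the range of $X_j$, and define the whitened quantities

$$
G_j=F_j\Sigma^{-1/2},\quad Z=U\Sigma^{-1/2},\quad D_j=\tau_j^2(\tau_j^2I+G_jG_j^\top)^{-1}G_j,\quad H_j=P_jZ-D_j.
$$

Let $L_j$ and $R_j$ project onto the column and row spaces of $G_j$.

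**Algorithm 1 (SWGA).** Start from $F_j=0$ and $\Sigma=\lambda I+Y^\top Y$. At each iteration evaluate the following moves, for all $j$. The first four keep $\Sigma$ fixed.

1. *Refit.* Add $\frac12[L_jH_j]_1$ or $\frac12[H_jR_j]_1$ to $G_j$.
2. *Add.* If the total rank is below $K$, add $\frac12[H_j]_1$ to $G_j$.
3. *Delete.* Remove the smallest nonzero singular component of $G_j$.
4. *Swap.* If the total rank equals $K$, remove the smallest nonzero singular component among $G_1,\dots,G_p$ and simultaneously add $\frac12[H_j]_1$ to $G_j$.
5. *Whiten.* Keeping all $F_j$ fixed, replace $\Sigma$ by $\Sigma^{1/2}M\Sigma^{1/2}$, where $M=\lambda\Sigma^{-1}+Z^\top Z+\sum_jG_j^\top D_j$.

If no move lowers $\Phi$ by more than $t$, stop and return $\hat B_j=X_j^+F_j$ and $\hat\Sigma=\Sigma$. Otherwise carry out the best move.

Initially $\Phi=\log\det(\lambda I+Y^\top Y)+d$, and always $\Phi\ge d\log\lambda+d$. For any data, the number of moves is therefore at most

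$$
t^{-1}\log\det(I+Y^\top Y/\lambda)=O\big(n^2d\log(1+\|Y\|_{op}^2/\lambda)\big).\tag{2}
$$

Each iteration uses polynomially many matrix products and singular value decompositions, which we treat as exact.

In a distributed implementation, every node keeps a copy of the state and reports the gain of its best move. The winner broadcasts at most one rank-one matrix, since deletion and whitening can be repeated locally. An iteration thus costs $O(n+d)$ numbers per node, as for TSRGA.

### 2.3 Related algorithms

TSRGA and the estimator of Li et al. (2019) use a fixed metric on the responses. The first stage of TSRGA gives upper bounds on the ranks. The analysis of its second stage needs two more conditions, (C5) and (C6) in that paper, under which $X_j^\top Y$ reveals the relevant singular subspaces. SWGA finds the exact ranks without either condition, although we assume a Gaussian design and Huang and Tsay do not. For a single view, rank selection was treated by Bunea et al. (2011).

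The closest sample-size results concern joint sparsity, where $q_j=1$. Obozinski et al. (2011) showed that the multivariate group Lasso is governed by a sparsity-overlap function. For uncorrelated predictors it is the unweighted version of $\omega(I)$ defined below. Davies and Eldar (2012) showed that mixed-norm methods need not benefit from rank, and proposed greedy methods that orthonormalize the residual. Blanchard and Davies (2012) proved that such methods need $O(s+(s/d)\log p)$ noiseless observations for coefficients in general position; see also Lee et al. (2012) and Petrosyan et al. (2023). When $q_j=1$, a selected predictor is either exactly right or wrong. When $q_j>1$, a selected direction is only approximately right and depends on the data, so a different analysis is required.

Recovery with row spaces known in advance is studied by Boufounos et al. (2011) and Ayaz et al. (2016). The latter prove a restricted isometry property for a fixed, pairwise incoherent family of subspaces. Theorem 6 below holds for all families of bounded overlap at once.

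The components of SWGA also have precedents. The whitening move is a regularized subspace version of the iteration of Tyler (1987). The log-determinant penalty is due to Fazel et al. (2003). A response metric is learned jointly with sparse coefficients by Rothman et al. (2010) and Zhang and Rao (2011). Deletions and swaps appear in Zhang (2011) and Axiotis and Sviridenko (2021), and error bounds for local minima of concave penalties in Zhang and Zhang (2012).

## 3 Sample complexity of SWGA

This section shows that $N^*$ is necessary for any method and, up to a constant and the $\log p$ term, sufficient for SWGA.

### 3.1 Assumptions

For a positive definite $S$, define the *overlap* of the row spaces in the metric $S$ by

$$
\omega(S)=\Big\|\sum_jw_j\Pi_{S^{-1/2}\mathcal V_j}\Big\|_{op}.
$$

Put $\xi_j=\|P_jE\|_{op}$ and $\xi^2=\sum_jr_j\xi_j^2$.

**(A1)** The rows of $X$ are independent $N(0,\Gamma)$ vectors, with $\mu^{-1}I\preceq\Gamma\preceq\mu I$.

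**(A2)** There is a matrix $S\succeq I$ with $n\ge C\{r+\omega(S)\}$.

**(A3)** $\lambda\ge C\|E\|_{op}^2$, and $\lambda\tau_j^2\ge C\xi_j^2$ for all $j$.

**(A4)** With $b_j=\sigma_{r_j}(B_j^*S^{-1/2})$,

$$
C\xi^2\le\lambda\tau^2,\qquad C\lambda\sum_{j:r_j>0}\frac{r_j\tau_j^4}{nb_j^2}\le\tau^2.
$$

Here $c_0=c_0(\mu)$ is the constant in Theorem 6, and $C=C(\mu)$ is sufficiently large. Constants written $C'$ depend only on $\mu$ and may differ between statements.

(A3) and (A4) place $\lambda$ above the noise and below the signal. They hold for all small $\lambda$ when $E=0$, and they allow $E$ to depend on $X$. The matrix $S$ is used only in the analysis. The next lemma shows that (A2) is only a condition on the sample size.

**Lemma 1.** $\inf_{S\succ0}\omega(S)=\psi[w_j]$.

Since $\omega$ is invariant under rescaling of $S$, (A2) holds whenever $n>C\{r+\psi[w_j]\}$. Lemma 1 is a form of the known scaling theorem behind the Brascamp–Lieb inequalities (Barthe, 1998; Forster, 2002; Bennett et al., 2008). Appendix B includes a proof for completeness.

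### 3.2 Main results

Call $B^*$ *identifiable* if no other $B$ with $\operatorname{rank}B_j\le r_j$ for all $j$ satisfies $XB=XB^*$. Call it *regular* if $\Theta\mapsto X\Theta$ is injective on the tangent space

$$
\{\Theta:\Pi_{\mathcal U_j}^\perp\Theta_j\Pi_{\mathcal V_j}^\perp=0\text{ for all }j\}.
$$

Under Gaussian errors, regularity means that the Fisher information is nonsingular. Both notions treat the ranks as known. All proofs are in the appendices.

**Theorem 2.**

1. If $n<\max\{r,\psi[q_j]\}$, and in particular if $n<N^*/2$, then $B^*$ is not identifiable for any $X$.
2. If $n<r+\psi[q_j-r_j]$, then $B^*$ is not regular for any $X$.
3. If $n>r+\psi[q_j-1]$, then $B^*$ is identifiable and regular for Lebesgue-almost every $X$.

The bounds in parts 2 and 3 coincide when all relevant views have rank one. Part 3 provides neither an algorithm nor a quantitative tolerance to noise. The main theorem provides both.

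**Theorem 3.** Assume (A1) and (A2). With probability at least $1-e^{-c_0n}$ over $X$, the following holds for all $E$ and $\lambda$ satisfying (A3) and (A4). The output of SWGA satisfies $\hat\Sigma\preceq8\lambda S$,

$$
\operatorname{rank}\hat B_j=r_j\ \text{ for all }j,\qquad\text{and}\qquad\|(\hat B-B^*)S^{-1/2}\|_F^2\le\frac{\mu\lambda\tau^2}{n}.
$$

**Corollary 4.** Assume (A1) and $n>C\{r+\psi[q_j+\log p]\}$, and let $S$ be any matrix as in (A2).

1. Let $E=0$ and $b=\min_{j:r_j>0}\sigma_{r_j}(B_j^*)$. With probability at least $1-e^{-c_0n}$, for every $\lambda\le b^2/(Cr\|S\|_{op})$, all ranks are recovered and $\|\hat B-B^*\|_F^2\le\mu\lambda\|S\|_{op}/n$.
2. Let $E$ have independent $N(0,\sigma^2)$ entries, independent of $X$. Put $\mathrm{df}=\sum_jr_j(q_j+d+\log p)$ and $\lambda=C'\sigma^2\mathrm{df}/\tau^2$. Suppose $b_j^2\ge CC'(w_j/w)^2\,r\sigma^2\mathrm{df}/n$ for every relevant view. With probability at least $1-e^{-c_0n}-2e^{-(d+w)}$, all ranks are recovered and
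$$
\|(\hat B-B^*)S^{-1/2}\|_F^2\le\mu C'\sigma^2\mathrm{df}/n.
$$

If the relevant views have $q_j\ge\log p$, then $n>2CN^*$ suffices. By Theorem 2, this is optimal up to a constant for every $B^*$. By (2), the number of iterations in the noiseless case grows only logarithmically in $\|S\|_{op}$, $\|Y\|_{op}/b$ and the inverse of the target error.

The rate in part 2 is the one obtained by Li et al. (2019) under their restricted eigenvalue condition. It holds in the ordinary Frobenius norm when $S=I$ is admissible, and otherwise up to the factor $\|S\|_{op}$. This factor reflects the fact that coefficients with small $N^*$ can lie arbitrarily close to unidentifiable ones.

The next result drops the conditions on overlap and signal strength. It applies even when $B^*$ is not identifiable.

**Theorem 5.** Assume (A1) and $n\ge Cr$, and put $W=\sum_jr_jw_j$. Let $\hat T$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $8\lambda$, and let $\hat Y=X\hat B\hat T^\perp+Y\hat T$. With probability at least $1-e^{-c_0n}$ over $X$, for all $E$ and $\lambda$ satisfying (A3),

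$$
\operatorname{rank}\hat T\le\frac{C'W}{n},\qquad\|(\hat B-B^*)\hat T^\perp\|_F^2\le\frac{C'\lambda W}{n^2},\qquad\|\hat Y-XB^*\|_F^2\le\frac{C'\lambda W}{n}.
$$

For Gaussian errors and views of equal size with $w\le n$, the bounds (8) below allow $\lambda\asymp\sigma^2n(1+d/w)$. Then $\lambda W/n\asymp\sigma^2\mathrm{df}$. The in-sample prediction error thus has the usual order for every $B^*$. So does the estimation error, outside a subspace of responses that the algorithm itself reports.

Theorems 3 and 5 use (A1) only through the following property.

**Theorem 6.** Under (A1) there is $c_0=c_0(\mu)\in(0,1)$ such that, if $r\le\nu=c_0n$, the following holds with probability at least $1-e^{-\nu}$. For all subspaces $\mathcal R_1,\dots,\mathcal R_p$ of $\mathbb R^d$ with

$$
\sum_j\dim\mathcal R_j\le\nu,\qquad\sum_jw_j\Pi_{\mathcal R_j}\preceq\nu I,
$$

and all $\Theta$ with $\Pi_{\mathcal U_j}^\perp\Theta_j\Pi_{\mathcal R_j}^\perp=0$ for every $j$,

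$$
\frac{n}{4\mu}\|\Theta\|_F^2\le\|X\Theta\|_F^2\le4\mu n\|\Theta\|_F^2.
$$

The nonzero blocks of $\Theta$ may together have far more than $n$ rows. Finally, the usual convex relaxation does not attain $N^*$, however its weights are chosen.

**Proposition 7.** Assume (A1) with $\Gamma=I$, and let $E=0$. Suppose $s$ of the views have $q_j=q$ and $B_j^*=\beta_ju_jv_j^\top$, where $\beta_j>0$, the vectors $u_j,v_j$ have unit length, and $\|v_j-e\|\le1/2$ for a common unit vector $e$. If $n+s\le sq/100$, then with probability at least $1-2e^{-sq/200}$ there are no positive weights $a_j$ for which $B^*$ minimizes $\sum_ja_j\|B_j\|_*$ subject to $XB=Y$.

**Example 1 (Responses with a common factor).** Let $s\ge d$ views be relevant, each of rank one with $q\ge\log p$ predictors. Suppose any $d$ of their loading vectors $v_j$ are linearly independent. Then $N^*=s+sq/d$, so for $s=q=2d$ SWGA needs $O(q)$ observations. If the loadings share a strong common component, as in Proposition 7, nuclear-norm minimization needs order $q^2$.

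**Example 2 (Independent row spaces).** If the $\mathcal V_j$ are linearly independent, then $N^*=r+\max_{j:r_j>0}q_j$, whatever the angles between them. The largest relevant view matters, and the sum of the view sizes does not.

**Example 3 (Joint sparsity).** If $q_j=1$ and the $s\ge d$ nonzero rows of $B^*$ are in general position, Corollary 4 requires $O(s+(s/d)\log p)$ observations. This is the order obtained by Blanchard and Davies (2012).

## 4 Conclusion

The sample size needed for multi-view reduced-rank regression is determined by the total rank and the density of the row spaces. A greedy algorithm that learns the response metric attains this sample size up to a constant when the relevant views are not smaller than $\log p$, and it selects all ranks exactly.

Several questions remain. We do not know whether an efficient method can reach the constant in Theorem 2. We do not claim that the signal-strength condition or the iteration bound (2) is optimal, and the algorithm has not been tested numerically. Extending Theorem 6 to dependent or heavy-tailed predictors would extend Theorems 3 and 5 with no other change.

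## Appendix A. Proofs

In the analysis of SWGA, all quantities refer to the state at which it stops. We take $C\ge12$, so that $t\le\min(1,\tau^2)/12$. Let $\zeta$ be the smallest nonzero singular value among all $G_j$ if the total rank equals $K$, and let $\zeta=0$ otherwise.

**Lemma 8.** We have $\Sigma\succeq\lambda I$, and for every $j$:

(a) $\|L_jH_j\|_{op}^2\le2t$ and $\|H_jR_j\|_{op}^2\le2t$;

(b) every nonzero singular value of $G_j$ is at least $\tau_j/2$;

(c) $\|H_j\|_{op}\le3\tau_j+6\zeta$.

Moreover,

$$
\sum_j\tau_j^2R_j\preceq10I,\qquad\tfrac12I\preceq\lambda\Sigma^{-1}+Z^\top Z+\sum_j\tau_j^2R_j.\tag{3}
$$

*Proof.* The initial $\Sigma$ and every updated one equal $\lambda I$ plus a positive semidefinite matrix.

Fix $\Sigma$ and add to each $G_j$ a matrix $\Xi_j=P_j\Xi_j$. By concavity of $\log\det$, the $j$-th log-determinant penalty increases by at most $2\langle D_j,\Xi_j\rangle+\|\Xi_j\|_F^2$. Apart from the rank terms, $\Phi$ therefore changes by at most

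$$
-2\sum_j\langle H_j,\Xi_j\rangle+2\Big(\sum_j\|\Xi_j\|_F\Big)^2.
$$

At termination every move changes $\Phi$ by at least $-t$.

A refit does not increase any rank. It changes $\Phi$ by at most $-\frac12\|L_jH_j\|_{op}^2$ or $-\frac12\|H_jR_j\|_{op}^2$, which gives (a).

By (a), deleting a component of $G_j$ with singular value $x$ changes $\Phi$ by at most $2x\sqrt{2t}+2x^2-\tau_j^2\le3x^2+2t-\tau_j^2$. Hence $3x^2\ge\tau_j^2-3t$, which gives (b).

Put $h=\|H_j\|_{op}$. If the total rank is below $K$, the add move gives $h^2/2\le\tau_j^2+t$. Otherwise the swap gives

$$
-t\le-h^2+2\zeta\sqrt{2t}+2(h/2+\zeta)^2+\tau_j^2\le-h^2/4+7\zeta^2+2t+\tau_j^2.
$$

In both cases $h^2\le5\tau_j^2+28\zeta^2$, which gives (c).

Finally, replace $\Sigma^{-1}$ by $\Sigma^{-1/2}J\Sigma^{-1/2}$. The $j$-th penalty is concave in $J$, with gradient $G_j^\top D_j$ at $J=I$. So $\Phi$ changes by at most $-\log\det J+\operatorname{tr}\{(J-I)M\}$. The whitening move takes $J=M^{-1}$, and thus

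$$
\operatorname{tr}M-d-\log\det M\le t\le1/12.
$$

This forces all eigenvalues of $M$ into $[1/2,2]$. By (b), $\tau_j^2R_j/5\preceq G_j^\top D_j\preceq\tau_j^2R_j$, and (3) follows. ∎

Until the proof of Theorem 6, we work on the event of that theorem and assume $n\ge Cr$ and (A3). Define

$$
A_j=X_jB_j^*\Sigma^{-1/2},\qquad\Theta_j=(B_j^*-\hat B_j)\Sigma^{-1/2},\qquad\Delta_j=A_j-G_j=X_j\Theta_j,
$$

$$
\delta^2=\sum_j\|\Delta_j\|_F^2,\qquad\bar\delta^2=\Big\|\sum_j\Delta_j\Big\|_F^2.
$$

The first part of (3) says that $\sum_jw_jR_j\preceq\nu I$. Theorem 6 therefore applies, with $\mathcal R_j$ the range of $R_j$, both to $\Theta$ and to each of its blocks separately. With $\gamma=1/(16\mu^2)$, it gives

$$
\bar\delta^2\ge\gamma\delta^2,\qquad\|\Theta\|_F^2\le4\mu\delta^2/n.\tag{4}
$$

It also gives $\|X_jx\|^2\ge n\|x\|^2/(4\mu)$ for $x\in\mathcal U_j$, so $A_j$ has rank $r_j$. Let $Q_j$ project onto the row space of $A_j$. The quantity

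$$
\chi=\sum_j\tau_j^2\sum_{i\le r_j}\min\{1,\tau_j^2/\sigma_i^2(A_j)\}
$$

is a weighted count of the true components that are weak in the learned metric.

**Lemma 9.** There is $C_1$, depending on $\mu$ but not on $C$, such that for large $C$,

$$
\delta^2+\bar\delta^2\le C_1(tK+\chi+\xi^2/\lambda).
$$

*Proof.* Since $Z=\sum_j\Delta_j+E\Sigma^{-1/2}$,

$$
\bar\delta^2=\sum_j\langle H_j,\Delta_j\rangle+\sum_j\langle D_j,\Delta_j\rangle-\sum_j\langle P_jE\Sigma^{-1/2},\Delta_j\rangle.\tag{5}
$$

Let $\hat r_j=\operatorname{rank}G_j$ and $e_j=\max(\hat r_j-r_j,0)$. The Eckart–Young theorem and Lemma 8(b) give

$$
e_j\tau_j^2/4\le\|\Delta_j\|_F^2,\qquad(K-r)\zeta^2\le\delta^2.\tag{6}
$$

Set $\Lambda=16/\gamma$. Split the singular value decomposition as $A_j=A_j'+A_j''$, where $A_j'$ contains the singular values above $\Lambda\tau_j$. Let $\ell_j=\operatorname{rank}A_j''$. Then

$$
\sum_j\tau_j^2\ell_j\le\Lambda^2\chi,\qquad\sum_j\tau_j^4\|(A_j')^+\|_F^2\le\chi.
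$$

*First sum in (5).* Write $\Delta_j=L_j\Delta_j+L_j^\perp\Delta_jR_j+L_j^\perp A_jR_j^\perp$. By Lemma 8(a), the first two terms contribute at most $2\sqrt{t\hat r_j}\,\|\Delta_j\|_F$.

The last term equals $L_j^\perp\Delta_jR_j^\perp$ and has rank at most $r_j$, so its nuclear norm is at most $\sqrt{r_j}\|\Delta_j\|_F$. Also, $A_j'=A_j(A_j')^+A_j$ implies

$$
L_j^\perp A_j'R_j^\perp=L_j^\perp\Delta_j(A_j')^+\Delta_jR_j^\perp.
$$

The same nuclear norm is therefore at most $\|\Delta_j\|_F^2/(\Lambda\tau_j)+\Lambda\tau_j\ell_j$. Use the first bound for the term $6\zeta$ in Lemma 8(c) and the second for the term $3\tau_j$. With (6), this yields

$$
\sum_j\langle H_j,\Delta_j\rangle\le2\sqrt{tK}\,\delta+\Big(6\sqrt{\frac r{K-r}}+\frac3\Lambda\Big)\delta^2+3\Lambda^3\chi.
$$

*Second sum.* Since $\Delta_jQ_j^\perp=-G_jQ_j^\perp$ and $G_j^\top D_j\succeq0$, we have $\langle D_j,\Delta_jQ_j^\perp\rangle\le0$. Thus $\langle D_j,\Delta_j\rangle\le\|D_jQ_j\|_F\|\Delta_j\|_F$.

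The projector onto the row space of $A_j'$ equals $(G_j+\Delta_j)^\top\{(A_j')^+\}^\top$. Using $\|D_j\|_{op}\le\tau_j/2$ and $\|D_jG_j^\top\|_{op}\le\tau_j^2$, we get

$$
\|D_jQ_j\|_F\le\frac{\tau_j\sqrt{\ell_j}}2+\tau_j^2\|(A_j')^+\|_F+\frac{\|\Delta_j\|_F}{2\Lambda}.
$$

The second sum is thus at most $(1+\Lambda/2)\sqrt\chi\,\delta+\delta^2/(2\Lambda)$.

*Third sum.* We have $\|P_jE\Sigma^{-1/2}\|_{op}\le\xi_j/\sqrt\lambda$ and $\operatorname{rank}\Delta_j\le2r_j+e_j$. By (6) and (A3), the absolute value of this sum is at most

$$
\sum_j\frac{\xi_j}{\sqrt\lambda}\big(\sqrt{2r_j}+\sqrt{e_j}\big)\|\Delta_j\|_F\le\sqrt{2\xi^2/\lambda}\;\delta+2C^{-1/2}\delta^2.
$$

Since $K\ge c_0Cr/2$, the coefficients of $\delta^2$ in the three bounds add up to at most $\gamma/2$ for large $C$. Put $x=tK+\chi+\xi^2/\lambda$. Then (4) and (5) give

$$
\gamma\delta^2\le\bar\delta^2\le\gamma\delta^2/2+(5+\Lambda/2)\sqrt x\,\delta+3\Lambda^3x,
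$$

which implies the claim. ∎

The next lemma bounds the number of directions in which $\Sigma$ is much larger than a reference metric.

**Lemma 10.** Let $S\succeq I$ and $M_0=\lambda\Sigma^{-1/2}S\Sigma^{-1/2}$. Let $T$ project onto the eigenvectors of $M_0$ with eigenvalues below $1/8$, and put $m=\operatorname{rank}T$. Then

$$
m/4\le8(\delta^2+\bar\delta^2)+2\sum_j\tau_j^2\operatorname{tr}(Q_jT).
$$

*Proof.* Multiply the second part of (3) by $T$ and take traces:

$$
m/2\le\lambda\operatorname{tr}(\Sigma^{-1}T)+\|ZT\|_F^2+\sum_j\tau_j^2\|R_jT\|_F^2.
$$

Since $\lambda\Sigma^{-1}\preceq M_0$, the first term is at most $m/8$. By (A3), the second is at most $2\bar\delta^2+2\|E\|_{op}^2\,m/(8\lambda)\le2\bar\delta^2+m/8$.

Finally, $R_jQ_j^\perp=-G_j^+\Delta_jQ_j^\perp$, so Lemma 8(b) gives $\|R_jT\|_F\le2\|\Delta_j\|_F/\tau_j+\|Q_jT\|_F$. The third term is therefore at most $8\delta^2+2\sum_j\tau_j^2\operatorname{tr}(Q_jT)$. ∎

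**Proof of Theorem 3.** Apply Lemma 10 with the matrix $S$ of (A2). We show that $m=0$. Put $\eta=10\omega(S)/\nu\le10/(c_0C)$. Every relevant view has $w_j\le\omega(S)$, so $\tau\le\tau_j\le1$ for these views when $C$ is large.

By the polar decomposition, $(\lambda S)^{1/2}\Sigma^{-1/2}=OM_0^{1/2}$ for an orthogonal $O$. For each relevant view, let the columns of $V_j$ be an orthonormal basis of $O^\top S^{-1/2}\mathcal V_j$. Then, for an $n\times r_j$ matrix $\tilde A_j$,

$$
A_j=\tilde A_jV_j^\top M_0^{1/2},\qquad\sigma_{r_j}^2(\tilde A_j)\ge\frac{nb_j^2}{4\mu\lambda},\qquad\sum_j\tau_j^2V_jV_j^\top\preceq\eta I.
$$

Put $N_j=V_j^\top TV_j$, so that $\sum_j\tau_j^2\operatorname{tr}N_j\le\eta m$. Define

$$
J_1=V_j^\top M_0TV_j\preceq N_j/8,\qquad J_2=V_j^\top M_0T^\perp V_j\succeq(I-N_j)/8.
$$

Since $Q_j$ projects onto the range of $M_0^{1/2}V_j$,

$$
\operatorname{tr}(Q_jT)=\operatorname{tr}\{(J_1+J_2)^{-1}J_1\}=r_j-\operatorname{tr}\{(J_1+J_2)^{-1}J_2\}.
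$$

The last expression is nondecreasing in $J_1$, and the middle one is nonincreasing in $J_2$. Replacing $J_1$ and then $J_2$ by their bounds gives $\operatorname{tr}(Q_jT)\le\operatorname{tr}N_j$.

Next, $A_jA_j^\top\succeq\tilde A_j(I-N_j)\tilde A_j^\top/8$, and at most $2\operatorname{tr}N_j$ eigenvalues of $N_j$ exceed $1/2$. Hence all but at most $2\operatorname{tr}N_j$ of the $r_j$ nonzero singular values of $A_j$ satisfy

$$
\sigma_i^2(A_j)\ge nb_j^2/(64\mu\lambda).\tag{7}
$$

By (A4), it follows that $\chi\le2\eta m+64\mu\tau^2/C$. Both $tK$ and $\xi^2/\lambda$ are at most $\tau^2/C$. Lemmas 9 and 10 now give

$$
\delta^2+\bar\delta^2\le C_1\Big(2\eta m+\frac{66\mu\tau^2}C\Big),\qquad\frac m4\le(16C_1+2)\eta m+\frac{528\mu C_1}C.
$$

For large $C$ the second inequality forces $m<1$. Thus $m=0$, which means $\Sigma\preceq8\lambda S$. The first inequality then gives $\delta^2\le\tau^2/32$.

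By (6), $\hat r_j\le r_j$. If $\hat r_j<r_j$, then (7), which now holds for every $i\le r_j$, and (A4) would give $\delta^2\ge\sigma_{r_j}^2(A_j)\ge C\tau^2/(64\mu)$. This is a contradiction for large $C$. So $\operatorname{rank}\hat B_j=\hat r_j=r_j$.

Finally, $S^{-1}\preceq8\lambda\Sigma^{-1}$ and (4) give

$$
\|(\hat B-B^*)S^{-1/2}\|_F^2\le8\lambda\|\Theta\|_F^2\le\mu\lambda\tau^2/n.\qquad∎
$$

**Proof of Corollary 4.** In part 1, only the second inequality of (A4) needs checking. It follows from $b_j^2\ge b^2/\|S\|_{op}$, from $\tau_j\le1$ for relevant views, and from $n\tau^2\ge1$.

For part 2, apply fact (F1) of Appendix B conditionally on $X$. By a union bound and $w\le n$, with probability at least $1-2e^{-(d+w)}$,

$$
\|E\|_{op}^2\le9\sigma^2(n+d),\qquad\xi_j^2\le12\sigma^2(w_j+d)\ \text{ for all }j.\tag{8}
$$

Consequently,

$$
\tau^2\|E\|_{op}^2\le9\sigma^2(10w/c_0+d),\qquad\tau^2\xi_j^2/\tau_j^2\le12\sigma^2(w+d),\qquad\xi^2\le12\sigma^2\mathrm{df}.
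$$

Since $w+d\le\mathrm{df}$, (A3) and the first inequality of (A4) hold for large $C'$. The second inequality follows from the assumed bound on $b_j$. ∎

**Proof of Theorem 5.** Let $\rho=\sum_jr_j\tau_j^2=10W/\nu$. Each of $tK$, $\chi$ and $\xi^2/\lambda$ is at most $\rho$, so Lemma 9 gives $\delta^2+\bar\delta^2\le3C_1\rho$.

In Lemma 10 with $S=I$, we have $T=\hat T$ and $\operatorname{tr}(Q_jT)\le r_j$. Hence $m\le(96C_1+8)\rho$. Since $\|\Sigma^{1/2}\hat T^\perp\|_{op}^2\le8\lambda$, (4) and (A3) give

$$
\|(\hat B-B^*)\hat T^\perp\|_F^2\le32\mu\lambda\delta^2/n,
$$

$$
\|\hat Y-XB^*\|_F^2=\|X(\hat B-B^*)\hat T^\perp\|_F^2+\|E\hat T\|_F^2\le8\lambda\bar\delta^2+\lambda m.\qquad∎
$$

**Proof of Theorem 6.** We replace $X$ by a matrix that is well conditioned on the directions used by $\Theta$. Bounded overlap then shows that the replacement has little effect on $X\Theta$. Set

$$
\epsilon=\frac1{10\mu},\qquad\beta=\log(6/\epsilon),\qquad c_0=\frac{\epsilon^2}{288\beta\mu^2},\qquad L=\lceil\log_2\nu\rceil.
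$$

Note that $\nu\ge r\ge1$. Regard each $\mathbb R^{q_j}$ as a coordinate block of $\mathbb R^{q_1+\dots+q_p}$, and put $\mathcal U=\bigoplus_j\mathcal U_j$.

*Step 1: a finite family of chains.* Let $\mathcal N_j$ be an $\epsilon$-net of the unit sphere of $\mathbb R^{q_j}$ with at most $(3/\epsilon)^{q_j}$ points. Give each of its points the weight $w_j$. Then $\sum_j|\mathcal N_j|e^{-\beta w_j}\le1/2$. The sum of $e^{-\beta\cdot\text{total weight}}$ over all finite sequences of net points is therefore at most $2$. For $x\ge1$, at most $2e^{\beta x}\le e^{2\beta x}$ sequences have total weight at most $x$.

For $l=0,\dots,L$, choose a sequence of net points of total weight at most $2^l\nu$, using at most $\nu$ points altogether. Let $\mathcal F_l$ be the span of $\mathcal U$ and the sequences numbered $0,\dots,l$. There are at most $e^{h_l}$ possible initial segments $(\mathcal F_0,\dots,\mathcal F_l)$, where $h_l=4\beta2^l\nu$.

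Write $X=\Omega\Gamma^{1/2}$ with $\Omega$ standard Gaussian. Apply Lemma 11 of Appendix B to the chains $(\Gamma^{1/2}\mathcal F_l)_l$, with $k_0=\lfloor2\nu\rfloor$. Its hypothesis holds because (F1) gives

$$
2^{L+1}\pi_0\le8c_0ne^{-\epsilon^2n/8}\le64c_0/(e\epsilon^2)<1.
$$

Also $\sum_le^{-h_l}\le e^{-\nu}$. So with probability at least $1-e^{-\nu}$, every chain has a matrix $X'=\Omega'\Gamma^{1/2}$ such that

$$
(1-\epsilon)\sqrt{n/\mu}\,\|x\|\le\|X'x\|\le(1+\epsilon)\sqrt{n\mu}\,\|x\|\quad\text{for }x\in\mathcal F_L,\tag{9}
$$

$$
\|(X-X')\Pi_{\mathcal F_l}\|_F^2\le32\beta\mu\,2^l\nu\quad\text{for all }l.\tag{10}
$$

The rest of the proof is deterministic on this event.

*Step 2: assigning a chain to $\Theta$.* Fix admissible subspaces $\mathcal R_j$. Let $\mathcal H$ be the linear space of matrices $\Theta$ in the statement, and take $\Theta\in\mathcal H$ with $\|\Theta\|_F=1$. Collecting the singular value decompositions of the blocks $\Pi_{\mathcal U_j}^\perp\Theta_j$ gives

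$$
\Theta=\Pi_{\mathcal U}\Theta+\sum_{a=1}^ks_au_av_a^\top,\qquad k\le\nu.
$$

The $u_a$ are orthonormal, and the $v_a$ from any one view are orthonormal. If $w_{(a)}$ is the weight of the view containing $u_a$, then $\sum_aw_{(a)}v_av_a^\top\preceq\nu I$. In particular, $w_{(a)}\le\nu$.

Order the terms so that $\rho_a=s_a^2/w_{(a)}$ is nonincreasing, and put $x_a=w_{(1)}+\dots+w_{(a)}$. Let the level $l(a)$ be the least $l\ge0$ with $x_a\le2^l\nu$. It is at most $L$ because $x_k\le\nu^2$. Let $\bar\rho_l$ be the largest $\rho_a$ in level $l$, or zero if that level is empty.

The step function equal to $\rho_a$ on $(x_{a-1},x_a]$, with $x_0=0$, has integral at most one. For $l\ge1$, it is at least $\bar\rho_l$ on $(2^{l-2}\nu,2^{l-1}\nu]$. Hence

$$
\sum_{l\ge1}2^l\nu\bar\rho_l\le4.\tag{11}
$$

For each $a$, choose a net point in the same view within distance $\epsilon$ of $u_a$. Grouped by level, these points define one of the chains of Step 1. Set

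$$
\bar\Theta=\Pi_{\mathcal U}\Theta+\sum_as_a(\Pi_{\mathcal F_{l(a)}}u_a)v_a^\top.
$$

Each $\Pi_{\mathcal F_l}$ is block diagonal, so $\bar\Theta\in\mathcal H$. The terms of $\Theta-\bar\Theta$ are mutually orthogonal, because any two lie in different views or have orthogonal $v_a$. Thus $\|\Theta-\bar\Theta\|_F\le\epsilon$.

*Step 3: the effect of the replacement.* Let $\bar\Theta_0$ consist of $\Pi_{\mathcal U}\Theta$ and the level-zero terms of $\bar\Theta$. Its columns lie in $\mathcal F_0$ and its Frobenius norm is at most one. By (10), $\|(X-X')\bar\Theta_0\|_F^2\le32\beta\mu\nu$.

For any vectors $y_a$, the overlap bound implies $\|\sum_ay_av_a^\top\|_F^2\le\nu\sum_a\|y_a\|^2/w_{(a)}$. Using the orthonormality of the $u_a$, then (10) and (11),

$$
\|(X-X')(\bar\Theta-\bar\Theta_0)\|_F^2\le\nu\sum_{l\ge1}\bar\rho_l\|(X-X')\Pi_{\mathcal F_l}\|_F^2\le128\beta\mu\nu.
$$

Therefore $\|(X-X')\bar\Theta\|_F\le3\sqrt{32\beta\mu\nu}=\epsilon\sqrt{n/\mu}$. The columns of $\bar\Theta$ lie in $\mathcal F_L$, so (9) gives

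$$
(1-3\epsilon)\sqrt{n/\mu}\le\|X\bar\Theta\|_F\le(1+4\epsilon)\sqrt{n\mu}.
$$

Let $\alpha$ be the operator norm of $\Theta\mapsto X\Theta$ on $\mathcal H$. Since $\Theta-\bar\Theta\in\mathcal H$, taking the supremum over $\Theta$ gives $\alpha\le(1+4\epsilon)\sqrt{n\mu}+\epsilon\alpha$. Hence $\alpha\le2\sqrt{n\mu}$, and

$$
\|X\Theta\|_F\ge(1-3\epsilon)\sqrt{n/\mu}-\epsilon\alpha\ge\tfrac12\sqrt{n/\mu}.\qquad∎
$$

**Proof of Theorem 2.** For a subspace $\mathcal T$, write $m=\dim\mathcal T$ and $k_j=\dim(\mathcal V_j\cap\mathcal T)$. If the rows of $\Theta$ lie in $\mathcal T$, then $X\Theta$ lies in a fixed space of dimension $nm$.

*Part 1.* If $n<r$, some nonzero $x\in\bigoplus_j\mathcal U_j$ has $Xx=0$. Then $B^*+xv^\top$, for any $v\ne0$, has the same fit and no larger ranks.

If $n<\psi[q_j]$, take a maximizing $\mathcal T$. The matrices $\Theta$ whose $j$-th block has rows in $\mathcal V_j\cap\mathcal T$ form a space of dimension $\sum_jq_jk_j>nm$. A nonzero one satisfies $X\Theta=0$, and $B^*+\Theta$ has no larger ranks.

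*Part 2.* The tangent vectors with all rows in $\mathcal T$ form a space of dimension $rm+\sum_j(q_j-r_j)k_j$. For a maximizing $\mathcal T$ this exceeds $nm$.

*Part 3.* Suppose $X\Theta=0$, where $\Theta\ne0$ is either a tangent vector or a difference $B-B^*$ with $\operatorname{rank}B_j\le r_j$. Let $\mathcal T$ be the row space of $\Theta$. Choose a set $\mathcal I$ of $m$ columns such that $\Theta_{\mathcal I}$ has rank $m$. There are finitely many possibilities for $(m,\mathcal I,k_1,\dots,k_p)$. We claim that, for each, $\Theta_{\mathcal I}$ lies in a semialgebraic set that does not depend on $X$ and has dimension at most

$$
rm+\sum_jk_j(q_j-1)\le m\{r+\psi[q_j-1]\}<nm.\tag{12}
$$

For a tangent vector, $\Pi_{\mathcal U_j}^\perp\Theta_j$ has rows in $\mathcal V_j\cap\mathcal T$. It is described by a $(q_j-r_j)\times r_j$ matrix of some rank $k\le k_j$. Such matrices form a set of dimension $k(q_j-k)\le k_j(q_j-1)$. The columns $\mathcal I$ of $\Pi_{\mathcal U_j}\Theta_j$ add $r_jm$ dimensions.

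For a difference, $B_j$ and $B_j^*$ agree on $\mathcal T^\perp$, and $B_j^*\mathcal T^\perp$ has dimension $r_j-k_j$. So the columns of $B_j$ lie in an $r_j$-dimensional subspace that meets $\mathcal U_j$ in dimension $r_j-k$ for some $k\le k_j$. These subspaces form a set of dimension at most $k(r_j-k)+k(q_j-r_j)\le k_j(q_j-1)$. The columns $\mathcal I$ of $B_j$ again add $r_jm$ dimensions. This proves (12).

For a fixed $\Theta_{\mathcal I}$ of rank $m$, the equation $X\Theta_{\mathcal I}=0$ imposes $nm$ independent linear constraints on $X$. By (12) and fact (F3), the designs admitting such a solution form a set of less than full dimension, which is Lebesgue-null. ∎

## Appendix B. Further technical details

We use three standard facts.

**(F1)** For a $k\times l$ standard Gaussian matrix and $x\ge0$, the largest singular value exceeds $\sqrt k+\sqrt l+x$ with probability at most $e^{-x^2/2}$. If $k\ge l$, the smallest is below $\sqrt k-\sqrt l-x$ with at most the same probability (Davidson and Szarek, 2001).

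**(F2)** If a closed set has standard Gaussian measure at least $1/2$, then a standard Gaussian vector is at distance more than $x$ from it with probability at most $e^{-x^2/2}$ (Borell, 1975).

**(F3)** Semialgebraic maps do not increase dimension. If such a map has fibers of dimension at most $k$, its domain has dimension at most $k$ plus that of its image (Bochnak et al., 1998).

The next lemma repairs a Gaussian matrix one block at a time, in the spirit of the sequential coupling of Marton (1996). Call a matrix $V$ with $n$ rows *good* if $(1-\epsilon)\sqrt n\|x\|\le\|Vx\|\le(1+\epsilon)\sqrt n\|x\|$ for all $x$.

**Lemma 11.** Let $\Omega$ be a standard Gaussian matrix with $n$ rows. Fix a finite family of chains $\mathcal F_0\subset\dots\subset\mathcal F_L$ of subspaces of its domain, each of dimension at most $k_0$. Suppose there are at most $e^{h_l}$ distinct initial segments $(\mathcal F_0,\dots,\mathcal F_l)$. Let $\pi_0$ be the probability that an $n\times k_0$ standard Gaussian matrix is not good, and assume $2^{L+1}\pi_0<1$. With probability at least $1-\sum_le^{-h_l}$, every chain has a matrix $\Omega'$ whose restriction to $\mathcal F_L$ is good and for which

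$$
\|(\Omega-\Omega')\Pi_{\mathcal F_l}\|_F^2\le4\sum_{i\le l}h_i\quad\text{for all }l.
$$

*Proof.* For a matrix $V$ with $n$ rows and at most $k_0$ columns, let $f(V)$ be the probability that completing $V$ to $k_0$ columns with independent standard Gaussian columns gives a matrix that is not good. The good matrices form a closed set, so $f$ is lower semicontinuous by Fatou's lemma. For the empty matrix, $f=\pi_0$.

For each initial segment, fix an orthonormal basis $O_l$ of $\mathcal F_l\cap\mathcal F_{l-1}^\perp$, where $\mathcal F_{-1}=\{0\}$. Along a chain, the matrices $\Omega O_l$ are independent and standard Gaussian. We construct $V_l$, a function of $\Omega O_0,\dots,\Omega O_l$, such that $f(V_0,\dots,V_l)\le2^{l+1}\pi_0$.

Given $V_0,\dots,V_{l-1}$, consider the closed set

$$
\mathcal K=\{V:f(V_0,\dots,V_{l-1},V)\le2^{l+1}\pi_0\}
$$

of matrices of the same size as $\Omega O_l$. The Gaussian mean of $f(V_0,\dots,V_{l-1},\cdot)$ equals $f(V_0,\dots,V_{l-1})\le2^l\pi_0$. By Markov's inequality, $\mathcal K$ has Gaussian measure at least $1/2$.

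Let $V_l$ be the point of $\mathcal K$ nearest to $\Omega O_l$, with ties broken lexicographically. Since $\Omega O_l$ is independent of $\mathcal K$, (F2) gives $\|\Omega O_l-V_l\|_F^2\le4h_l$ except with probability $e^{-2h_l}$. This event depends on the chain only through its initial segment. A union bound over segments gives the stated probability.

Finally, $f(V_0,\dots,V_L)<1$. So $(V_0,\dots,V_L)$ has a good completion and is itself good. Take $\Omega'=\sum_lV_lO_l^\top$. ∎

**Proof of Lemma 1.** Let $T$ project onto $S^{-1/2}\mathcal T$. Then $\operatorname{tr}(T\Pi_{S^{-1/2}\mathcal V_j})\ge\dim(\mathcal V_j\cap\mathcal T)$. Summing with weights $w_j$ gives $\omega(S)\ge\psi[w_j]$.

Conversely, fix $\kappa>\psi[w_j]$. For relevant views, let $V_j$ be an orthonormal basis of $\mathcal V_j$, and consider

$$
g(S)=\kappa\log\det S+\operatorname{tr}S^{-1}+\sum_jw_j\log\det(V_j^\top S^{-1}V_j).
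$$

At a minimizer, differentiation gives $\sum_jw_j\Pi_{S^{-1/2}\mathcal V_j}=\kappa I-S^{-1}$, so $\omega(S)\le\kappa$. It remains to show that a minimizer exists.

Take a minimizing sequence, with eigenvalues $s_1\ge\dots\ge s_d$. Pass to a subsequence whose eigenvector matrices converge to an orthogonal $O$. Let $\mathcal T_m$ be the span of the first $m$ columns of $O$, and let $\mathcal I_j$ be the set of $r_j$ indices at which $m\mapsto\dim(\mathcal V_j\cap\mathcal T_m)$ increases.

The minor of $O^\top V_j$ with rows $\mathcal I_j$ is nonzero, because a basis of $\mathcal V_j$ adapted to the subspaces $\mathcal T_m$ makes it triangular with nonzero diagonal. The Cauchy–Binet formula then gives, along the subsequence,

$$
g(S)\ge\sum_{i=1}^d\Big(\kappa-\sum_{j:i\in\mathcal I_j}w_j\Big)\log s_i+\frac1{s_d}-O(1).
$$

The $m$-th partial sum of the coefficients is $\kappa_m=\kappa m-\sum_jw_j\dim(\mathcal V_j\cap\mathcal T_m)\ge\kappa-\psi[w_j]>0$. Summation by parts yields

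$$
g(S)\ge(\kappa-\psi[w_j])\log(s_1/s_d)+\kappa_d\log s_d+1/s_d-O(1).
$$

Thus $s_1$ and $1/s_d$ stay bounded, and the minimum is attained. ∎

**Proof of Proposition 7.** If $B^*$ is a minimizer, there is a Lagrange multiplier $J\in\mathbb R^{n\times d}$ with $X_j^\top J\in a_j\partial\|B_j^*\|_*$ for every $j$. For the $s$ specified views, this implies $X_j^\top Jv_j=a_ju_j$ and $\|X_j^\top J\|_{op}\le a_j$. With $z=Je$, we obtain $\|X_j^\top z-a_ju_j\|\le a_j/2$.

Let $X_0\in\mathbb R^{n\times sq}$ collect these views, and let $\mathcal U_0\subset\mathbb R^{sq}$ be the $s$-dimensional direct sum of the lines spanned by their vectors $u_j$. The distance from $X_0^\top z$ to $(a_ju_j)_j\in\mathcal U_0$ is at most half the length of the latter vector. Hence $z\ne0$ and

$$
\|\Pi_{\mathcal U_0}X_0^\top z\|\ge\tfrac{\sqrt3}2\|X_0^\top z\|.
$$

On the other hand, apply (F1) with $x=\sqrt{sq}/10$. With probability at least $1-2e^{-sq/200}$, every $z$ satisfies

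$$
\|\Pi_{\mathcal U_0}X_0^\top z\|\le0.25\sqrt{sq}\,\|z\|,\qquad\|X_0^\top z\|\ge0.8\sqrt{sq}\,\|z\|.
$$

These inequalities contradict the previous one. ∎
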